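# When Mixup Lowers Confidence and When It Raises It

Claude

*Autonomous unpublished manuscript*

## Abstract

Mixup is widely believed to help calibration because its soft labels make a classifier less confident. Existing justifications assume Gaussian data or replace the Mixup loss by a surrogate. We determine when the belief is correct for the exact cross-entropy loss, with mixing applied to the input of a final affine layer. For two classes and $\mathrm{Beta}(\alpha,\alpha)$ weights with $\alpha\le1$, every nonconstant stationary point is strictly underconfident on its training distribution. This holds for all data distributions, class proportions, dimensions and feature extractors. The statement fails for every $\alpha>1$ and for every number of classes above two. With many classes and unrestricted capacity, the effect reverses. On class-symmetric problems Mixup *sharpens* the true posterior, and it stays overconfident even with unlimited data. For sparse posteriors we find the limiting distortion exactly.

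## 1 Introduction

Mixup (Zhang et al., 2018) trains a classifier on convex combinations of pairs of examples and their labels. It often improves calibration (Thulasidasan et al., 2019), and the usual explanation has two parts. Ordinary training is overconfident (Guo et al., 2017), and soft labels introduce an opposite bias. The same bias is blamed when Mixup harms the calibration of ensembles (Wen et al., 2021).

Zhang, Deng, Kawaguchi and Zou (2022) made this explanation rigorous for a plug-in mean estimator on two balanced Gaussian classes, where Mixup essentially multiplies the estimator by a constant below one. In practice one minimizes cross-entropy, the features are not Gaussian, and there may be thousands of classes. The sign of the effect is then far from obvious. Mixing shrinks the features as well as the labels, and for least squares the two effects cancel exactly (Carratino et al., 2022).

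We study the exact cross-entropy loss. As in Zhang et al. (2022), mixing takes place just before an affine classifier. This covers ordinary Mixup for logistic and softmax regression. It also covers networks of any architecture that are trained end to end with mixing at the last hidden layer.

Our **first contribution** is a distribution-free theorem together with its exact range. Underconfidence holds for all distributions and all models *if and only if* there are two classes and $\alpha\le1$. For two balanced classes, no mixing law produces overconfidence. We deduce a test-time result for sub-Gaussian features whose dimension is proportional to the sample size.

Our **second contribution** is a reversal. For exchangeable classes, the optimal Mixup predictor is at least as confident as label smoothing *followed by sharpening*. As the number of classes grows, the smoothing disappears and the sharpening remains. In a simple problem with 1000 classes and accuracy 75%, Mixup reports confidence above 94%, while ordinary training is perfectly calibrated.

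Our **third contribution** is the exact many-class limit, together with a version of the sharpening effect that needs no symmetry.

**Outline of the paper.** Section 2 gives the definitions. Sections 3 and 4 treat two classes and many classes. Section 5 applies the results to pseudo-labeling, and Section 6 discusses their limits. The Appendix contains the proofs.

### 1.1 Related Work

The closest work is Zhang et al. (2022), described above. Its extension to generative models assumes that the learned features are approximately Gaussian. Carratino et al. (2022) rewrite Mixup as a data transformation plus a random perturbation. They relate the label-smoothing part to higher predictive entropy, and treat the perturbation by a quadratic approximation. Oh and Yun (2023) analyze the exact logistic Mixup loss on two Gaussians, and show that its minimizer stays bounded as the classes separate.

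Chidambaram and Ge (2024) prove calibration benefits on certain overlapping distributions, for a variant that mixes $d+1$ points in dimension $d$. Fisher et al. (2024) study a model in which each mixed example has its own free feature vector. Maroñas et al. (2020) and Wang et al. (2023) report experiments in which Mixup harms calibration. Mixing hidden features was proposed by Verma et al. (2019), and El-Laham et al. (2025) relate the mixing of logits to log-linear pooling. To our knowledge, neither a distribution-free sign theorem nor the many-class reversal has appeared before.

## 2 Preliminaries

### 2.1 Notations

There are $K$ classes. The label $Y$ is a one-hot vector, or more generally a probability vector. We write $\eta(x)=\mathbb E[Y\mid X=x]$ and $\pi=\mathbb EY$, and assume all $\pi_k>0$. The law of $(X,Y)$ may be a population or the empirical distribution of a training set.

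A predictor is a logit function $f$ with values in $\mathbb R^K$ and $\mathbb E\|f(X)\|<\infty$. The softmax is $\sigma$, the entropy is $H$, and the cross-entropy loss is $\ell(y,u)=\log\sum_ke^{u_k}-\langle y,u\rangle$.

### 2.2 Mixup

Let $(X',Y')$ be an independent copy of $(X,Y)$. Unless stated otherwise, $\lambda\sim\mathrm{Beta}(\alpha,\alpha)$ independently, and $\mu=1-\lambda$. Put
$$U=f(X),\quad U'=f(X'),\quad Z=\lambda U+\mu U',\quad \tilde Y=\lambda Y+\mu Y'.$$
If $f=Wh+b$, mixing the features $h$ produces the logits $Z$. The Mixup loss is therefore
$$L(f)=\mathbb E\,\ell(\tilde Y,Z).$$
We use the constants $c=\mathbb E[\lambda^2+\mu^2]$ and $\kappa=1-c=2\mathbb E[\lambda\mu]$.

**Definition 2.1.** A predictor $f$ is *stationary* if
$$\mathbb E[\tilde Y-\sigma(Z)]=0,\qquad \mathbb E\langle\tilde Y-\sigma(Z),Z\rangle\ge0 .$$

These are the first-order conditions for shifting and for shrinking the logits. They hold at every critical point of a network whose last layer is affine with unpenalized bias. Weight decay or a norm constraint on the last-layer weights is allowed.

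### 2.3 Calibration for classification

Let $\hat p=\max_k\sigma_k(f(X))$ be the confidence. The expected calibration error is
$$\mathrm{ECE}(f)=\mathbb E\,\big|\mathbb P(\text{correct}\mid\hat p)-\hat p\big|.$$
ECE has no sign, so we also use the *confidence gap*
$$\Gamma(f)=\mathbb EH(\sigma(U))-\mathbb E\,\ell(Y,U)=\mathbb E\langle Y-\sigma(U),U\rangle .$$
This is the loss the model expects minus the loss it suffers, on unmixed data. We call $f$ *underconfident* if $\Gamma(f)>0$ and *overconfident* if $\Gamma(f)<0$.

The convex function $s\mapsto\mathbb E\,\ell(Y,sU)$ has derivative $-\Gamma(f)$ at $s=1$. Underconfidence thus means that temperature scaling would sharpen the predictions. For $K=2$,
$$\Gamma(f)=\mathbb E\Big[\log\frac{\hat p}{1-\hat p}\,\big(\mathbb P(\text{correct}\mid\hat p)-\hat p\big)\Big],$$
so a nonzero gap forces a nonzero ECE.

## 3 Calibration with Two Classes

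### 3.1 Mixup is underconfident on every distribution

**Theorem 3.1.** *Let $K=2$ and $0<\alpha\le1$. For every distribution of $(X,Y)$ and every stationary $f$ whose prediction $\sigma(f(X))$ is not almost surely constant,*
$$\Gamma(f)>0 .$$

Suppose $f_0$ minimizes the ordinary loss over a class that contains $f$ and is closed under scaling. Then $\Gamma(f_0)=0$, and so
$$\mathbb EH(\sigma(f))>\mathbb E\,\ell(Y,f)\ge\mathbb E\,\ell(Y,f_0)=\mathbb EH(\sigma(f_0)).$$
Thus the exact Mixup loss strictly raises predictive entropy.

The theorem also applies at the population level to any correctly specified logistic model with nonzero signal. Ordinary training then has zero ECE, and Mixup has positive ECE. This is a distribution-free counterpart of the low-dimensional result of Zhang et al. (2022).

The next theorem shows that both hypotheses are needed.

**Theorem 3.2.** *Let $K\ge3$ and $\alpha>0$, or let $K=2$ and $\alpha>1$. There is a distribution on finitely many inputs for which the global minimizer of $L$ has $\Gamma<0$.*

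The two-class counterexample uses very unequal classes. Some imbalance is unavoidable.

**Theorem 3.3.** *Let $K=2$ and $\pi=(\frac12,\frac12)$, and let $\lambda$ have any law on $[0,1]$. Then every stationary $f$ has $\Gamma(f)\ge0$.*

**Intuition behind the results.** Stationarity concerns mixed examples, while calibration concerns unmixed ones. The two are linked by the difference between the prediction at a mixture and the mixture of the predictions. With two classes the link function is S-shaped, so on average this difference points toward the more confident endpoint. Mixed examples look too confident, and training compensates by lowering confidence overall. With three or more classes, a softmax coordinate is convex in its own logit near the uniform prediction, and the sign can flip.

### 3.2 Improvement on test data

Let $X\in\mathbb R^d$ be centered and isotropic, with sub-Gaussian norm at most $B$. Let $y\in\{\pm1\}$ be any label with $\|\mathbb E[yX]\|\ge\rho>0$. Consider the models
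$$\mathbb P(y=1\mid x)=\tfrac12\big(1+\tanh(\theta^\top x+b)\big),\qquad\|\theta\|\le R,\quad b\in\mathbb R .$$
They need not contain the truth. Let $\hat f_\alpha$ minimize the empirical Mixup loss on $n$ i.i.d. examples, where $\alpha=0$ means no mixing.

**Theorem 3.4.** *There are $c_0,\gamma_0,C>0$, depending only on $B,\rho,R$, with the following property. If $d/n\le c_0$, then with probability at least $1-Ce^{-c_0n}$ the gap on the test distribution satisfies:*

1. *$\Gamma(\hat f_1)\ge\gamma_0$;*
2. *if $\Gamma(\hat f_0)<0$, then $\Gamma(\hat f_\alpha)=0$ for some $\alpha\in(0,1)$.*

Ordinary logistic regression is known to be overconfident for Gaussian features and small positive $d/n$ (Bai et al., 2021). Theorem 3.4 shows, for arbitrary labels, that whenever the gap is negative some amount of Mixup leaves nothing for temperature scaling to correct.

## 4 Calibration with Many Classes

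### 4.1 Problem set-up

We now let $f$ range over all functions. Without mixing, the optimal prediction is $\eta$, which is perfectly calibrated.

**Lemma 4.1.** *The loss $L$ has a minimizer $f^*$, and $\sigma(f^*)$ is almost surely unique. It is characterized by*
$$q(x):=c\,\eta(x)+\kappa\pi=2\,\mathbb E\big[\lambda\,\sigma(\lambda f^*(x)+\mu f^*(X'))\big]\quad\text{for almost every }x.\tag{1}$$
*If $L(f_n)\to L(f^*)$, then $\sigma(f_n(X))\to\sigma(f^*(X))$ in probability.*

Hence $f^*$ describes the limit of every training procedure that is consistent for the Mixup loss. The vector $q$ is a label-smoothed posterior.

For $s\in(0,1]$, define $\lambda_s$ and $\Lambda(s)$ by
$$2\mathbb E[\lambda\mathbf 1\{\lambda>\lambda_s\}]=s,\qquad \Lambda(s)=\frac2s\,\mathbb E[\lambda^2\mathbf 1\{\lambda>\lambda_s\}].$$
The function $\Lambda$ is decreasing, lies strictly below $1$, and does not depend on $K$.

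### 4.2 Mixup sharpens the posterior

**Theorem 4.2.** *Suppose the law of $\eta(X)$ is invariant under all permutations of the classes. For every $K$ and $\alpha$, and almost every $x$, the predictor $f^*$ ranks the classes as $\eta(x)$ does, and*
$$\hat p(x)\ \ge\ \frac{\max_kq_k(x)^\beta}{\sum_kq_k(x)^\beta},\qquad \beta=\frac1{\Lambda(\max_kq_k(x))}>1 .$$

To see the reversal, fix $\tau>0$ and consider inputs with $\max_k\eta_k\ge\tau$. The bound increases with $\beta$, so we may take $\beta=1/\Lambda(c\tau)$. Minkowski's inequality gives $\|q\|_\beta\le c\|\eta\|_\beta+\kappa K^{1/\beta-1}$, and therefore
$$\hat p(x)\ge\frac{\max_k\eta_k(x)^\beta}{\sum_k\eta_k(x)^\beta}-O_{\alpha,\tau}\big(K^{1/\beta-1}\big).$$
The leading term exceeds the conditional accuracy $\max_k\eta_k(x)$, unless $\eta(x)$ is uniform on its support. Since $\tau$ is arbitrary, underconfidence vanishes as $K\to\infty$, uniformly over inputs and over exchangeable distributions.

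**Example.** Let $X$ be a uniformly random class. The label equals $X$ with probability $3/4$ and is otherwise uniform on the other classes. For $\alpha=1$, the confidence of $f^*$ exceeds $0.87$ when $K=100$ and $0.94$ when $K=1000$. In both cases $\Gamma(f^*)<0$, and the ECE exceeds $0.12$ and $0.19$ respectively.

### 4.3 The exact limit

Fix $\alpha>0$, an integer $M\ge1$ and a noise rate $\varepsilon\in[0,1)$. Suppose that
$$\eta_k(x)=(1-\varepsilon)\eta^0_k(x)+\varepsilon/K,$$
where the probability vector $\eta^0(x)$ has at most $M$ nonzero entries. We assume only that the law of $\eta(X)$ is invariant under *some transitive group* of permutations. This allows structured confusions, such as those in a regular class hierarchy.

Let $s=c(1-\varepsilon)$, and let $\nu(d\lambda)=\frac{2\lambda}s\mathbf 1\{\lambda>\lambda_s\}\,\mathbb P(d\lambda)$. For a probability vector $r$, define the mixture of tempered versions of $r$ by
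$$\mathcal T(r)_k=\int\frac{r_k^\lambda}{\sum_jr_j^\lambda}\,\nu(d\lambda).$$

**Theorem 4.3.** *The map $\mathcal T$ is a bijection of the simplex that preserves supports. Along any sequence of distributions as above with $K\to\infty$,*
$$\mathbb E\,\big\|\sigma(f^*(X))-\mathcal T^{-1}(\eta^0(X))\big\|_1\to0 .$$

Tempering lowers the largest entry of any vector that is not uniform on its support, so $\mathcal T^{-1}$ raises it. Mixup therefore discards the label noise and then sharpens what is left. Since ECE is at least the mean confidence minus the accuracy,
$$\mathrm{ECE}(f^*)\ge\mathbb E\big[\max_k\mathcal T^{-1}(\eta^0)_k-(1-\varepsilon)\max_k\eta^0_k\big]-o(1).$$

For $M=1$ the confidence tends to $1$ at every noise rate. The ECE can thus be arbitrarily close to $1$, for every fixed $\alpha$. For $\alpha=1$ and $\varepsilon=0$, small log-odds between two competing classes are inflated by the factor $1/(1-3^{-3/2})\approx1.24$.

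**Intuition behind the results.** A mixed example gives noticeable probability to a class only when $\lambda$ times the logit gap exceeds $\log K$. Equation (1) requires this for a fixed share of the weights, so the gap is about $(\log K)/\lambda_s$. On an unmixed input, such a gap suppresses all implausible classes. The odds among the plausible classes are fitted at $\lambda<1$ and then used at $\lambda=1$.

### 4.4 Sharpening without symmetry

Without symmetry, Mixup can also favor some classes over others. Comparing two inputs cancels any such offset.

**Theorem 4.4.** *For every distribution, the following holds for all $x,x'$ outside a null set. Let $J$ be the set of classes on which $\eta=\eta(x)$ and $\eta'=\eta(x')$ differ. Suppose $\eta_k,\eta'_k\ge\tau>0$ and $\pi_k\le\bar\pi$ for all $k\in J$. Then*
$$\langle\eta-\eta',f^*(x)-f^*(x')\rangle\ \ge\ \frac{c\tau}{(c\tau+\kappa\bar\pi)\,\Lambda(c\tau)}\sum_{k\in J}(\eta_k-\eta'_k)\log\frac{\eta_k}{\eta'_k}.$$

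The true logits $\log\eta$ give equality with the factor $1$. The displayed factor exceeds $1$ once $\bar\pi$ is small. So when the competing classes are individually rare, Mixup exaggerates the evidence that separates them, and no per-class bias can undo this.

## 5 Mixup in Semi-supervised Learning

In soft pseudo-labeling, a student is fitted to a teacher's probability vectors $r(X)$ on unlabeled inputs. Taking $Y=r(X)$ in Theorem 3.1 gives the following result. The inputs may come from any domain.

**Corollary 5.1.** *Let $K=2$ and $0<\alpha\le1$. Every stationary Mixup student $f$ with nonconstant predictions satisfies*
$$\mathbb EH(\sigma(f))>\mathbb EH(r)+\mathbb E\,\mathrm{KL}(r\,\|\,\sigma(f)).$$

Each such round of two-class self-training therefore raises entropy. With many classes, Theorem 4.3 applies to symmetric sparse teachers, with $\eta=r$. A student of unrestricted capacity then hardens the pseudo-labels.

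## 6 Conclusion and Discussion

For mixing at the last layer, the claim that Mixup lowers confidence is a distribution-free theorem exactly when $K=2$ and $\alpha\le1$. With many classes and high capacity, Mixup can itself cause substantial overconfidence.

The results have three limits. They do not cover mixing before nonlinear layers, which is the setting in which Wen et al. (2021) observe underconfidence on CIFAR-100. The gap $\Gamma$ is an average, so $\Gamma=0$ does not imply zero ECE. Finally, Theorem 3.4 proves that a good $\alpha$ exists but does not select it. It would be valuable to know how the sign changes as mixing moves to earlier layers.

# Appendix

## A Technical Details

Put $T=\sigma(Z)$, $G=\lambda\sigma(U)+\mu\sigma(U')$ and $m=\mathbb EU$. By independence,
$$\mathbb E\langle\tilde Y-G,Z\rangle=c\,\Gamma(f)+\kappa\langle\mathbb E[\tilde Y-G],m\rangle .$$
For a stationary $f$ it follows that
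$$c\,\Gamma(f)=\mathbb E\langle\tilde Y-G,Z-\kappa m\rangle\ \ge\ \mathbb E\langle T-G,Z-\kappa m\rangle,\tag{2}$$
with equality at an unconstrained minimizer.

When $K=2$ we use the scalars $U=(f_1-f_2)/2$ and $y=Y_1-Y_2$. Equations (1) and (2) then hold with $\tanh$ in place of $\sigma$. In this notation $T-G=D_\lambda(U,U')$, where
$$D_\lambda(u,v)=\tanh(\lambda u+\mu v)-\lambda\tanh u-\mu\tanh v .$$
We will use Chebyshev's association inequality: two nondecreasing functions of one random variable have nonnegative covariance.

### A.1 Proof of Theorem 3.1

**Step 1: reduction to pairs.** Let $e(u,v)=\mathbb E_\lambda D_\lambda(u,v)$. This function is symmetric and vanishes when $|u|=|v|$. Let $u\diamond v$ be whichever of $u,v$ has the larger absolute value, and set
$$\Pi(u,v)=\mathbb E_\lambda[(\lambda u+\mu v)D_\lambda(u,v)]-\kappa\,(u\diamond v)\,e(u,v).$$
The function $\Pi$ is continuous. The right side of (2) equals
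$$\mathbb E\,\Pi(U,U')+2\kappa\,\mathbb E\big[(U-m)\,e(U,U')\mathbf 1\{|U|>|U'|\}\big].$$
For $|u|\ge|v|$ we have
$$\partial_ue=\mathbb E\big[\lambda\big(\operatorname{sech}^2(\lambda u+\mu v)-\operatorname{sech}^2u\big)\big]\ge0 .$$
Hence $u\mapsto e(u,v)\mathbf 1\{|u|>|v|\}$ is nondecreasing on $\mathbb R$. Applying Chebyshev's inequality conditionally on $U'$ gives
$$c\,\Gamma(f)\ge\mathbb E\,\Pi(U,U').\tag{3}$$

It remains to prove $\Pi(u,v)>0$ for $u\ne v$. As $\Pi$ is symmetric and even, we may assume $u\ge|v|$ and $u>v$.

**Step 2: reduction to simple mixing laws.** For $0<a\le\frac12$, consider the uniform law on $[0,a]\cup[1-a,1]$, and mark the corresponding quantities by a subscript $a$. When $\alpha\le1$, the Beta density is symmetric and nonincreasing on $(0,\frac12]$, so it is a mixture of these laws. Then
$$\Pi=\mathbb E_a\Pi_a+u\operatorname{Cov}_a(\kappa_a,e_a).$$
Here $\kappa_a=a-\frac23a^2$ increases with $a$. The function $e_a$ is also nondecreasing in $a$, because
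$$\tanh(\lambda u+\mu v)+\tanh(\mu u+\lambda v)=\frac{2\sinh(u+v)}{\cosh(u+v)+\cosh((\lambda-\mu)(u-v))}$$
is nonincreasing in $|\lambda-\mu|$. The covariance is thus nonnegative. From now on we fix $a$ and drop the subscript. Note that $\kappa\le\frac13$.

**Step 3: reduction to intervals.** Let $\Delta=u-v$, $x_0=-v/\Delta\le\frac12$ and $\gamma=\kappa+cx_0$. Then $\lambda u+\mu v-\kappa u=\Delta(\lambda-\gamma)$ and
$$D_\lambda(u,v)=\Delta\int_0^1(\mathbf 1\{\lambda>x\}-\lambda)\operatorname{sech}^2(\Delta(x-x_0))\,dx .$$
With $\Psi_\gamma(x)=\mathbb E[(\lambda-\gamma)(\mathbf 1\{\lambda>x\}-\lambda)]$, this gives
$$\Pi(u,v)=\Delta^2\int_0^1\Psi_\gamma(x)\operatorname{sech}^2(\Delta(x-x_0))\,dx .$$
The weight is a mixture, with positive density in $r>0$, of the indicators of $[x_0-r,x_0+r]$. We therefore study
$$I(r)=\int_{[x_0-r,\,x_0+r]\cap[0,1]}\Psi_\gamma(x)\,dx .$$

**Step 4: intervals starting at zero.** For $z\in[0,1]$, put
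$$g(z)=\mathbb E\min(\lambda,z)-\frac z2,\qquad A(z)=\frac{\kappa z}2-2\int_0^zg .$$
We have $g>0$ on $(0,1)$, $g(1-z)=g(z)$ and $\int_0^1g=\kappa/4$. Thus $A(1-z)=-A(z)$. The identity $\mathbb E[\lambda\min(\lambda,z)]=z/2+zg(z)-2\int_0^zg$ yields
$$\int_0^z\Psi_\gamma=F(z)+c\Big(\frac z2-x_0\Big)g(z),\qquad F(z):=A(z)+\Big(\frac{(1+\kappa)z}2-\kappa\Big)g(z).\tag{4}$$

We claim that $F\ge0$. For $z\le\frac12$, the symmetries and $\kappa\le\frac13$ give
$$F(1-z)\ge F_1(z):=\tfrac13(1-2z)g(z)-A(z).$$
So it suffices to show $F,F_1\ge0$ on $[0,\frac12]$.

For $0<z\le a$, we have $g=\frac z2(1-\frac z{2a})$ and $A=\frac z2(\kappa-z+\frac{z^2}{3a})$. Expanding,
$$\frac2zF(z)=\frac{a(1-2a)z}6+\frac{(1-3\kappa)z^2}{12a}\ge0,\qquad \frac2zF_1(z)=(1-2a)\Big(\frac{1-a}3-\frac z{6a}\Big)\ge0 .$$
On $[a,\frac12]$ the function $g$ is constant, so $F$ and $F_1$ are affine. At the right endpoint, $F(\frac12)=\frac14(1-3\kappa)g(\frac12)\ge0$ and $F_1(\frac12)=0$. This proves the claim.

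If $r\ge x_0$, the interval defining $I(r)$ is empty or equals $[0,z]$ with $z\ge2x_0$. Hence $I(r)\ge0$ by (4).

**Step 5: the remaining intervals.** Let $0<r<x_0$, and let $\varrho$ be the density of $\lambda$. Since $\Psi_\gamma'(x)=(\gamma-x)\varrho(x)$, almost everywhere
$$I''(r)=(\gamma-x_0-r)\varrho(x_0+r)-(\gamma-x_0+r)\varrho(x_0-r)\le0 .$$
Here we used $\gamma\ge x_0$ and $\varrho(x_0+r)\le\varrho(x_0-r)$. So $I$ is concave on $[0,x_0]$, with $I(0)=0$ and $I(x_0)\ge0$. Therefore $I\ge0$ everywhere.

If $x_0<\frac12$, then (4) gives $I(r)>0$ for $r$ slightly larger than $|x_0|$, so $\Pi>0$. If $x_0=\frac12$, then $v=-u$. With $s=\lambda-\mu$, strict concavity of $\tanh$ on $(0,\infty)$ gives $\Pi=\mathbb E[su(\tanh(su)-s\tanh u)]>0$. ∎

### A.2 Proof of Theorem 3.2

We choose $f$ first, put $\pi=\mathbb E\sigma(Z)$, and define $\eta$ by (1). Then $\mathbb E\eta=\pi$, and the entries of $\eta$ sum to one. If they are positive, we obtain a distribution for which $f$ minimizes $L$, and (2) is an equality.

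*The case $K\ge3$.* Let $X$ be uniform on the classes, and let $f_k(x)=t(\mathbf 1\{k=x\}-1/K)$. Then $m=0$, and $\eta$ tends to the uniform vector as $t\to0$. For vectors $z$ with zero sum,
$$\langle\sigma(z),z\rangle=\frac1K\sum_kz_k^2+\frac1{2K}\sum_kz_k^3+O(\|z\|^4).$$
Moreover $\mathbb EU_k^3=t^3(K-1)(K-2)/K^3$ and $\mathbb E[\lambda^3+\mu^3]=c-\kappa/2$. Therefore
$$c\,\Gamma=\mathbb E\langle\sigma(Z),Z\rangle-c\,\mathbb E\langle\sigma(U),U\rangle=-\frac{\kappa(K-1)(K-2)}{4K^3}\,t^3+O(t^4).$$
This is negative for small $t>0$.

*The case $K=2$, $\alpha>1$.* Let the scalar logit be $(1-x)\Delta$ with probability $1-\epsilon$, and $-x\Delta$ with probability $\epsilon$. We let $\epsilon\to0$ and then $\Delta\to\infty$.

At the first input, $\mathbb E[y\mid X]$ tends to $\tanh((1-x)\Delta)\in(-1,1)$ as $\epsilon\to0$. At the second input, its iterated limit is $1-\frac4c\mathbb E[\lambda\mathbf 1\{\mu<x\}]$, which lies in $(-1,1)$ for small $x>0$. So $\eta$ is valid. By (2), the iterated limit of $c\,\Gamma/(4\epsilon\Delta)$ is
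$$\Psi_{\kappa+cx}(x)=-\frac{cx}2+\mathbb E[(\kappa+cx-\lambda)\mathbf 1\{\lambda\le x\}]=-\frac{cx}2+O(x^\alpha).$$
This is negative for small $x$. ∎

### A.3 Proof of Theorem 3.3

Let $\delta=-\mathbb E\tanh U$. By exchanging the classes we may assume $\delta\ge0$. Balance and stationarity give $\mathbb ET=0$. Since $T\le\max(\tanh U,\tanh U')$,
$$\delta\le\tfrac12\mathbb E|\tanh U-\tanh U'|\le\tfrac12 .$$
By (2), it suffices to prove $\mathbb E[ZD_\lambda(U,U')]\ge2\lambda\mu\delta m$ for each fixed $\lambda\in[\frac12,1)$.

The function $w(z)=z\coth z$ is even, convex, 1-Lipschitz and at least $\max(1,|z|)$. For $u,v\in\mathbb R$, write $t_u=\tanh u$, $w_u=w(u)$, and
$$z_1=\lambda u+\mu v,\quad z_2=\mu u+\lambda v,\quad P=(t_u-t_v)(w_u-w_v),\quad W=w_u+w_v .$$
We will show that
$$\Sigma:=\frac{z_1D_\lambda(u,v)+z_2D_\mu(u,v)}{\lambda\mu}\ \ge\ 2\delta P-2\delta^2W.\tag{5}$$
Since $u=t_uw_u$, the right side has expectation $4\delta m$ at $(U,U')$. So (5) implies the theorem.

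**A first bound.** Let $w_j$ and $G_j$ be the averages of $(w_u,w_v)$ and of $(t_u,t_v)$ with the weights of $z_j$. Then $z_j=G_jw_j+\lambda\mu P$, and convexity of $w$ gives $z_j\tanh z_j\ge z_j^2/w_j$. Hence
$$\Sigma\ge(t_u+t_v)P+\chi P^2/W,\qquad\chi:=\frac{\lambda\mu W^2}{w_1w_2}\ge4\lambda\mu.\tag{6}$$
Both terms are nonnegative, so (5) holds if $P\le0$. Otherwise we may assume $u>|v|$. If $v\ge0$, then $P\le(t_u+t_v)W$. Thus $(2\delta-t_u-t_v)P\le\delta^2W$, and (5) follows.

This leaves $u=a$ and $v=-b$ with $a>b>0$. Put
$$S=t_a+t_b,\qquad\omega=t_a-t_b,\qquad\rho=(w_a-w_b)/W,\qquad s=\lambda-\mu .$$
Then $P=S\rho W$, and the right side of (5) is at most $P^2/(2W)$. By (6), we are done unless
$$\chi+\frac\omega{S\rho}<\frac12.\tag{7}$$
Assume (7). It has three consequences.

- We have $s^2>\frac12+\omega/(S\rho)$, because $\chi\ge1-s^2$.
- We have $z_2<0$. Otherwise $\mu a\ge\lambda b$, and $w_1\le\lambda W$ gives $\chi\ge\mu w_a/w_2\ge t_b/S$. Then $\chi+\omega/S\ge t_a/S\ge\frac12$, contrary to (7).
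- We have $a>1.4$. Indeed, $z/\tanh^3z$ decreases on $(0,1.4]$, where $\sinh2z<6z$. So $a\le1.4$ would give $w_a/w_b\le t_a^2/t_b^2$, and hence $\rho\le2\omega/S$.

**A second bound.** Let $h(z)=z\operatorname{sech}^2z$. This function is at most $0.45$ and decreases for $z\ge0.8$. Concavity of $\tanh$ on $[0,\infty)$ gives
$$D_\lambda\ge\mu\big[S-(a+b)\operatorname{sech}^2z_1\big],\qquad D_\mu\le\mu\big[(a+b)\operatorname{sech}^2z_2-S\big].$$
Since $z_1-z_2=s(a+b)$, we obtain
$$\lambda\Sigma\ge(a+b)\big(sS-h(z_1)-0.45\big).\tag{8}$$

*Suppose $S\rho\ge1$.* As $\delta\le\frac12$, the right side of (5) is at most $P-W/2$, which is positive. From $\rho\ge1/(1+t_b)$ and the series of $\operatorname{artanh}$,
$$a-b\ge w_a-w_b\ge\frac{2w_b}{t_b}\ge2\Big(\frac1{t_b}+\frac{t_b}3+\frac{t_b^3}5\Big)\ge3 .$$
Since $z_2<0$, both $z_1$ and $s(a+b)$ are at least $a-b$. Now $h(3)<0.03$ and $a+b\le W$, so (8) gives $\Sigma\ge P-W/2$.

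*Suppose $S\rho<1$.* Then $\omega<\frac12$, and
$$sS\ge\sqrt{\tfrac12+\omega}\,(2t_a-\omega)\ge\sqrt2\,t_a .$$
The last inequality holds at $\omega=0$ and $\omega=\frac12$ because $t_a>0.88$, and in between by concavity. Also $z_1\ge a/\sqrt2$ and $a+b\ge SW/2$. By (8), the bound $\Sigma\ge P^2/(2W)$ follows from
$$\sqrt2\,t_a-h(a/\sqrt2)-0.45\ge S\rho^2 .$$
The left side increases with $a$. For $1.4\le a\le2.4$ it exceeds $0.37$, while $\rho\le(w_a-1)/(w_a+1)<0.42$ gives $S\rho^2<0.36$. For $a\ge2.4$ it exceeds $0.72$, while $S\rho^2<1/S<1/(2t_a-\frac12)<0.69$. ∎

### A.4 Proof of Theorem 3.4

Hats denote empirical quantities, and constants depend only on $B,\rho,R$. We use two standard facts. Fix $\epsilon,R'>0$ and a function $\psi(y,u)$ that is 3-Lipschitz in $u$ with $\psi(y,0)=0$. If $d/n$ is below a constant depending on $B,\epsilon,R'$, then, except with probability exponentially small in $n$,
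$$\|\hat{\mathbb E}XX^\top-I\|\le\epsilon,\qquad\sup_{\|(\theta,b)\|\le R'}\big|(\hat{\mathbb E}-\mathbb E)\psi(y,\theta^\top X+b)\big|\le\epsilon.\tag{9}$$
The first is Theorem 4.6.1 of Vershynin (2018). The second follows from Dudley's tail bound, Theorem 8.1.6 there: the increments have sub-Gaussian norm $O(n^{-1/2})$ per unit distance, and the entropy integral is $O(R'\sqrt d)$.

Taking $\psi=u$ and $\psi=yu$, we may assume
$$\tfrac12I\preceq\widehat{\operatorname{Cov}}(X)\preceq\hat{\mathbb E}XX^\top\preceq2I,\qquad\|\widehat{\operatorname{Cov}}(y,X)\|\ge\rho/2 .$$
Then $|\hat{\mathbb E}y|^2\le1-\rho^2/8$, and each loss has a unique minimizer. It satisfies $\hat{\mathbb E}T=\hat{\mathbb E}y$. Since $\hat{\mathbb E}(\theta^\top X)^2\le2R^2$, this bounds its intercept by a constant, uniformly in $\alpha\in[0,1]$.

Let $\alpha=1$, and let $L_0$ be the loss of the best constant logit. Add to that logit a centered linear term along $\widehat{\operatorname{Cov}}(y,X)$, with norm $t=\min(R,\rho/4)$. Since $(\log\cosh)''\le1$, the loss becomes at most $L_0-ct\rho/2+ct^2\le L_0-t\rho/6$. On the other hand, Jensen's inequality gives
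$$L(\hat f_1)\ge L_0-c\,\widehat{\operatorname{Cov}}(y,U)\ge L_0-\hat{\mathbb E}|U-U'| .$$
So $\hat{\mathbb E}|U-U'|\ge t\rho/6$, while $\hat{\mathbb E}U^2$ is bounded. By the Paley–Zygmund and Markov inequalities, $(U,U')$ lies with probability bounded below in a fixed compact set that avoids the diagonal. On that set $\Pi$ has a positive minimum. By (3), the training gap is at least a constant $2\gamma_0>0$. Applying (9) with $\psi=u(y-\tanh u)$ and $\epsilon=\gamma_0$ proves part 1.

The loss is jointly continuous in $(\alpha,\theta,b)$ for $\alpha\in[0,1]$, and its minimizers are unique and bounded. They therefore depend continuously on $\alpha$. Part 2 follows from the intermediate value theorem. ∎

### A.5 Proof of Lemma 4.1

Normalize all logits to have zero sum. Call a probability vector $Q=Q(X,X',\lambda)$ *admissible* if it is unchanged when $(X,\lambda)$ is exchanged with $(X',\mu)$, and $2\mathbb E[\lambda Q\mid X]=q(X)$. For such $Q$ we have $\mathbb E\langle Q,Z\rangle=\mathbb E\langle q(X),U\rangle=\mathbb E\langle\tilde Y,Z\rangle$. So for every $f$,
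$$L(f)=\mathbb E\,\ell(Q,Z)=\mathbb EH(Q)+\mathbb E\,\mathrm{KL}(Q\,\|\,\sigma(Z)).\tag{10}$$

Let $X^+$ be the input with the larger weight, and let $\epsilon=1-c/\mathbb E\max(\lambda,\mu)>0$. Then $(1-\epsilon)\eta(X^+)+\epsilon\pi$ is admissible. With $\operatorname{osc}u=\max_ku_k-\min_ku_k$, we get
$$L(f)\ge\epsilon\min_k\pi_k\cdot\mathbb E\operatorname{osc}Z\ge\epsilon\min_k\pi_k\cdot\mathbb E|\lambda-\mu|\cdot\mathbb E\operatorname{osc}U .$$
Minimizing sequences are thus bounded in $L^1$. By Komlós (1967), such a sequence has a subsequence whose Cesàro means converge almost surely to an integrable limit. Convexity and Fatou's lemma show that the limit is a minimizer. Differentiating along bounded perturbations gives (1).

Conversely, (1) says that $\sigma(Z^*)$ is admissible, where $Z^*$ is the mixed logit of $f^*$. Then (10) gives
$$L(f)-L(f^*)=\mathbb E\,\mathrm{KL}(\sigma(Z^*)\,\|\,\sigma(Z))\ge0 .$$
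Suppose this tends to zero along $f_n$, and put $g_n=f_n-f^*$. Then $\lambda g_n(X)+\mu g_n(X')\to0$ in probability. By symmetry, so does $\mu g_n(X)+\lambda g_n(X')$. Since $\lambda\ne\mu$ almost surely, $g_n(X)\to0$ in probability. This also proves uniqueness. ∎

By Jensen's inequality and uniqueness, $f^*$ is a function of $\eta$. By uniqueness again, it commutes with every permutation that preserves the law of $\eta(X)$. So $f^*(X)$ inherits the symmetries of $\eta(X)$.

We also need a simple bound. If $0\le V\le1$ is a random variable with $2\mathbb E[\lambda V]=s$, then
$$2\mathbb E[\lambda^2V]\le s\Lambda(s).\tag{11}$$
This follows by taking expectations in $\lambda(\lambda-\lambda_s)(\mathbf 1\{\lambda>\lambda_s\}-V)\ge0$.

### A.6 Proof of Theorem 4.2

We use a swapping argument that is standard in the theory of majorization (Marshall and Olkin, 1979). Fix $x$, and let $u=f^*(x)$. Put $a_j=e^{\lambda u_j}$, $V_j=e^{\mu U'_j}$, $N=\sum_ja_jV_j$ and $T_j=a_jV_j/N$. Given $\lambda$, the vector $V$ is exchangeable. By (1), $q_j=2\mathbb E[\lambda T_j]$.

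Swapping $V_j$ and $V_k$ shows that $q_j-q_k$ has the sign of $u_j-u_k$. This proves the claim about ranking. Say that $u_1$ is the largest logit.

Let $N'$ be $N$ with $V_1$ and $V_k$ swapped. Then
$$2\,\mathbb E\Big[\frac{V_k-V_1}N\,\Big|\,\lambda\Big]=\mathbb E\Big[\frac{(a_1-a_k)(V_k-V_1)^2}{NN'}\,\Big|\,\lambda\Big]\ge0,$$
which means
$$\mathbb E[T_k\mid\lambda]\ge e^{-\lambda(u_1-u_k)}\,\mathbb E[T_1\mid\lambda].\tag{12}$$
Apply Jensen's inequality with the probability weight $2\lambda T_1/q_1$, and then (11):
$$\frac{q_k}{q_1}\ge\mathbb E\Big[\frac{2\lambda T_1}{q_1}e^{-\lambda(u_1-u_k)}\Big]\ge e^{-\Lambda(q_1)(u_1-u_k)} .$$
So $e^{u_k-u_1}\le(q_k/q_1)^\beta$. Summing over $k$ proves the theorem. ∎

In the example of Section 4.2, symmetry gives a single logit gap $t$, and $\hat p=e^t/(e^t+K-1)$. Summing (12) over $k$ yields
$$\frac12<q_1\le\int_0^1\frac{2\lambda e^{\lambda t}}{e^{\lambda t}+K-1}\,d\lambda .$$
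The integral increases with $t$. It is about $0.47$ both for $(K,\hat p)=(100,0.87)$ and for $(K,\hat p)=(1000,0.94)$, which gives the stated bounds.

### A.7 Proof of Theorem 4.3

**Step 1: inverting $\mathcal T$.** The map $\mathcal T$ clearly preserves supports. Let $\eta^0$ have support $S$. On $\mathbb R^S$ modulo constants, the function
$$v\mapsto\int\frac1\lambda\log\sum_{k\in S}e^{\lambda v_k}\,\nu(d\lambda)-\langle\eta^0,v\rangle$$
is strictly convex. It is coercive, being at least $\max_kv_k-\langle\eta^0,v\rangle$. Its unique critical point is the unique solution of $\mathcal T(\sigma(v))=\eta^0$. Thus $\mathcal T$ is a bijection.

Let $S(x)$ and $v(x)$ correspond to $\eta^0(x)$, with $\max_kv_k=0$. Let $Q_\lambda(x)=\sigma(\lambda v(x))$, extended by zero outside $S(x)$.

**Step 2: an admissible target.** Since $s\le c<\mathbb E\max(\lambda,\mu)$, we have $\lambda_s>\frac12$. Define
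$$Q=\begin{cases}Q_\lambda(X)&\text{if }\lambda>\lambda_s,\\ Q_\mu(X')&\text{if }\mu>\lambda_s,\\ (1/K,\dots,1/K)&\text{otherwise.}\end{cases}$$
We call the last case the middle range. By transitivity, the average of $Q_\mu(X')$ over $X'$ is uniform. Hence $2\mathbb E[\lambda Q_k\mid X]=s\eta^0_k(X)+(1-s)/K=q_k(X)$, and $Q$ is admissible.

**Step 3: the target is nearly attained.** Let $t=(\log K)/\lambda_s$. Set $f^\circ_k(x)=\max(t+v_k(x),0)$ on $S(x)$, and $f^\circ_k(x)=0$ elsewhere. Let $Z^\circ$ be the mixed logit of $f^\circ$.

We always have $\mathrm{KL}(Q\|\sigma(Z^\circ))\le t+\log K$. By transitivity, $S(X)$ and $S(X')$ intersect with probability at most $M^2/K$. This event therefore contributes $o(1)$ to the expected divergence.

Suppose the supports are disjoint and $\lambda>\lambda_s$. Put $N=\sum_{k\in S(X)}e^{\lambda(t+v_k)}\ge e^{\lambda t}$. Then $Z_k^\circ\ge\lambda(t+v_k)$ on $S(X)$, and $\sum_ke^{Z^\circ_k}\le N+K+Me^{\mu t}$. Hence
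$$\mathrm{KL}(Q\|\sigma(Z^\circ))\le\log\big(1+Ke^{-\lambda t}+Me^{-(\lambda-\mu)t}\big).$$
The case $\mu>\lambda_s$ is symmetric. In the middle range, $Z^\circ\ge0$ gives
$$\mathrm{KL}(Q\|\sigma(Z^\circ))\le\log\big(1+2Me^{\max(\lambda,\mu)t}/K\big).$$
These bounds are uniformly bounded and tend to zero for almost every $\lambda$.

From now on, $U,U',Z$ refer to $f^*$, normalized to have zero sum. By (10) and optimality,
$$\mathbb E\,\mathrm{KL}(Q\,\|\,\sigma(Z))\le\mathbb E\,\mathrm{KL}(Q\,\|\,\sigma(Z^\circ))\to0.\tag{13}$$

**Step 4: most logits are near zero.** In the middle range,
$$\mathrm{KL}(Q\|\sigma(Z))=\log\Big(1+\frac1K\sum_k(e^{Z_k}-1-Z_k)\Big).$$
Let $j$ be an independent uniformly random class. By (13), $\lambda U_j+\mu U'_j\to0$ in probability on the middle range. By symmetry the same holds for $\mu U_j+\lambda U'_j$. Solving these two equations, and using that $\lambda$ is independent of $U'_j$, we get $U'_j\to0$ in probability. All coordinates of $U'$ have the same law, so for every $\delta>0$,
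$$\max_k\mathbb P(|U'_k|>\delta)\to0.\tag{14}$$

**Step 5: removing the mixing.** Work on $\{\lambda>\lambda_s\}$. Let $a=\sigma(\lambda U)$, $S=S(X)$ and $E=\{k:|U'_k|>\delta\}$. The set $E$ is independent of $(X,\lambda)$. By (14), a union bound and Markov's inequality, with probability tending to one,
$$E\cap S=\emptyset\qquad\text{and}\qquad a(E)\le\tfrac12a(S^c).$$
The vector $\sigma(Z)$ is proportional to $(a_ke^{\mu U'_k})_k$. On this event, therefore,
$$\frac{\sigma(Z)(S^c)}{\sigma(Z)(S)}\ge\frac{e^{-2\delta}}2\cdot\frac{a(S^c)}{a(S)},$$
and the conditional laws of $\sigma(Z)$ and $a$ on $S$ agree within a factor $e^{2\delta}$. By (13) and Pinsker's inequality, $\|\sigma(Z)-Q_\lambda(X)\|_1\to0$ in probability. Since $\delta$ is arbitrary, $\|a-Q_\lambda(X)\|_1\to0$ in probability.

Finally, raise all entries to the power $1/\lambda\in[1,2]$ and renormalize. This sends $a$ to $\sigma(U)$, and $Q_\lambda(X)$ to $\mathcal T^{-1}(\eta^0(X))$. The power map is 2-Lipschitz in $\ell^1$ on the simplex, and the normalizing sum for $Q_\lambda(X)$ is at least $1/M$. Hence
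$$\|\sigma(U)-\mathcal T^{-1}(\eta^0(X))\|_1\le4M\|a-Q_\lambda(X)\|_1 .$$
The left side is bounded and does not depend on $\lambda$, so its expectation tends to zero. ∎

### A.8 Proof of Theorem 4.4

Let $U'=f^*(X')$ and $\Phi(u)=2\mathbb E\log\sum_ke^{\lambda u_k+\mu U'_k}$. With $T=\sigma(\lambda u+\mu U')$,
$$\nabla\Phi(u)=2\mathbb E[\lambda T],\qquad\nabla^2\Phi(u)=2\mathbb E\big[\lambda^2(\operatorname{diag}T-TT^\top)\big].$$
The Hessian is positive definite on zero-sum vectors, and $\Phi(u)\ge\max_ku_k-\text{const}$. So $\nabla\Phi$ is a diffeomorphism from the zero-sum vectors onto the open simplex. By (1), it sends $f^*(x)$ to $q(x)$.

Let $\xi=\eta-\eta'$. For $r\in[0,1]$, put $\eta^r=\eta'+r\xi$, $q^r=c\eta^r+\kappa\pi$ and $u^r=(\nabla\Phi)^{-1}(q^r)$. Differentiating in $r$ gives $\nabla^2\Phi(u^r)\dot u^r=c\xi$. By (11),
$$\nabla^2\Phi(u^r)\preceq\operatorname{diag}\big(q^r_k\Lambda(q^r_k)\big).$$
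Therefore
$$c\langle\xi,\dot u^r\rangle=\max_{a\in\mathbb R^K}\big(2c\langle\xi,a\rangle-a^\top\nabla^2\Phi(u^r)a\big)\ge\sum_{k\in J}\frac{c^2\xi_k^2}{q_k^r\Lambda(q_k^r)} .$$
For $k\in J$ we have $c\tau\le q^r_k\le\eta^r_k(c\tau+\kappa\bar\pi)/\tau$. Since $\Lambda$ is decreasing,
$$\langle\xi,\dot u^r\rangle\ge\frac{c\tau}{(c\tau+\kappa\bar\pi)\Lambda(c\tau)}\sum_{k\in J}\frac{\xi_k^2}{\eta^r_k}.$$
Integrating over $r\in[0,1]$ proves the theorem. ∎
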